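\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\vep{\varepsilon}
\newcommand\mcB{{\mathcal B}}
\newcommand\mcH{{\mathcal H}}
\newcommand\mcS{{\mathcal S}}
\newcommand\bX{{\bf X}}
\newcommand\mbR{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\Id{{\rm Id}}
\newcommand\tr{\operatorname{tr}}
\newcommand\Var{\operatorname{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}
\title{Function-on-Scalar Regression in Banach Spaces:\\ A Computational Threshold at Cotype Four\\ under Planted Clique Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
High-dimensional function-on-scalar regression admits the rates of scalar regression whenever the outcome lies in a Hilbert space. It is determined here how far this extends to other norms, for Gaussian errors and designs whose sparse eigenvalues are bounded above and below. If computation is ignored, the scalar estimation rate, and the oracle property at the scalar signal threshold, hold in every separable Banach space. For polynomial-time methods the answer depends on the cotype index $q$ of the space. Suppose that the outcomes have $d$ coordinates, that an upper bound on the error covariance is known, and that preprocessing which does not involve the data is free. If $q<4$, stepwise regression in a partially whitened norm attains the scalar rates with constants free of $d$. If $q\geq4$, it loses at most a factor $d^{1/2-2/q+o(1)}$ in squared error and squared signal. Under the non-uniform bipartite planted clique hypothesis, no polynomial-time method has a smaller exponent. Under that hypothesis, therefore, $L^p$ outcomes allow the scalar rates in polynomial time exactly when $p\leq4$.
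\end{abstract}

\section{Introduction}

Association studies increasingly record a curve, an image, or a covariance operator for each subject, together with a very large number of scalar predictors. To say that a predictor has a large effect on such an outcome, one must choose a norm. Hilbert norms are convenient, but they often miss the feature of interest. An effect confined to a short period of time can be large in the supremum norm and negligible in $L^2$. Integrated absolute deviations, trace norms, and operator norms also fall outside the Hilbert setting. In this paper we ask what the choice of norm costs.

For Hilbert spaces the answer is that it costs nothing. Barber, Reimherr and Schill \cite{BRS} proved that the function-on-scalar lasso has the scalar convergence rates. Fan and Reimherr \cite{FR} proved an oracle property for its adaptive version, under conditions which do not depend on the space. Later methods add smoothing \cite{PR,MR}, and for Euclidean outcomes the group lasso is well understood \cite{LPGT}. All of this uses the fact that a matrix has the same norm on Hilbert valued vectors as on real ones. That fact fails in other spaces, and much less is known about them. Block $\ell_1/\ell_\infty$ penalties are studied in \cite{NW}, and several norms are compared for orthogonal designs in \cite{KLW}. The lasso can be run at each time point and controlled uniformly in time \cite{BCFH}, but converting this to the sum of squared supremum errors of the coefficients loses a factor equal to the sparsity. Banach valued compressed sensing is developed in \cite{ABDM}, with weaker guarantees than in the Hilbert case. We know of no work which decides whether such losses are necessary.

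Our contributions, for Gaussian errors and designs satisfying a sparse eigenvalue condition, are the following.
\begin{enumerate}
\item There is no statistical loss. In every separable Banach space, one estimator has the scalar rate and equals the oracle estimator at the scalar signal threshold.
\item If the space has cotype less than four, or is $L^4$, the same is achieved in polynomial time, for outcomes with any finite number $d$ of coordinates. The method needs an upper bound on the error covariance, and a $d\times d$ matrix prepared from that bound and the norm. For $L^p$ with $p\geq2$ this matrix is explicit.
\item Beyond cotype four, assuming the bipartite planted clique hypothesis, every polynomial-time method loses a power of $d$. We find the exact exponent for every space. For $L^p$ and supremum norms on a grid with no more points than predictors, we also find the exact exponent of the sparsity for estimation, assuming the ordinary planted clique hypothesis.
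\end{enumerate}
The familiar hardness results for sparse regression \cite{ZWJ,BDT} use badly conditioned designs. In our hard instances the sparse eigenvalues tend to one, so the scalar regression at each time point is easy. Barriers for well conditioned designs are known for other tasks, such as testing a linear functional \cite{XH}, or coordinatewise recovery when the noise may depend on the design \cite{CLTZ}. Here the barrier comes from the norm on the outcome.

Section 2 collects background on cotype and on computation. The estimators are defined in Section 3 and the main results are stated in Section 4. Section 5 lists what remains open. All proofs are in the Appendix.

\section{Background}

Let $\mcB$ be a real separable Banach space with norm $\|\cdot\|$. The model is
\begin{equation}\label{e:model}
Y_n=\sum_{i=1}^I X_{ni}\beta_i^\star+\vep_n,\qquad 1\leq n\leq N,
\end{equation}
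with $Y_n,\beta_i^\star,\vep_n\in\mcB$ and a real design matrix $\bX=\{X_{ni}\}$. Any norm is extended to tuples by $\|\beta\|^2=\sum_i\|\beta_i\|^2$. We write $\mcS$ for the support of $\beta^\star$, $I_0=|\mcS|$, and $b_N=\min_{i\in\mcS}\|\beta_i^\star\|$, with $b_N=\infty$ if $\mcS$ is empty. For a set $T$ of predictors, put $\bX_T^+=(\bX_T^\top\bX_T)^{-1}\bX_T^\top$. Let $\hat\beta^T$ equal $\bX_T^+Y$ on $T$ and zero elsewhere. This least squares formula is linear, so it makes sense in any $\mcB$. The oracle estimator is $\hat\beta_O=\hat\beta^\mcS$.

\begin{definition}
The space $\mcB$ has cotype $q\in[2,\infty]$ with constant $c$ if
\[
\Big(\sum_k\|x_k\|^q\Big)^{1/q}\leq c\,\Big(\E\Big\|\sum_k\pm x_k\Big\|^2\Big)^{1/2}
\]
for all finite sequences in $\mcB$, where the signs are independent and fair. The cotype index $q(\mcB)$ is the infimum of such $q$.
\end{definition}

Every space has cotype $\infty$. The Maurey--Pisier theorem \cite{MP} states that if $\mcB$ is infinite dimensional and $q=q(\mcB)$, then for every $d$ there is a linear map $\iota:\mbR^d\to\mcB$ with
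\begin{equation}\label{e:MP}
\|x\|_{\ell_q}\leq\|\iota x\|\leq2\|x\|_{\ell_q}.
\end{equation}
We refer to \cite{TJ} for background and for the following standard values.

\begin{example}
For $1\leq p<\infty$, the space $L^p[0,1]$ and the Sobolev space $W^{1,p}[0,1]$ have cotype index $\max(p,2)$. So does the Schatten $p$-class of operators, which for $p=1$ is the trace class.
\end{example}

\begin{example}
The space $C[0,1]$, and the compact operators with the operator norm, have cotype index $\infty$.
\end{example}

To discuss computation, we suppose that the outcomes and coefficients lie in a known subspace $\mcB_d\subset\mcB$ of dimension $d$, such as a spline space, and are given by their coordinates. We call a procedure \emph{efficient} if it runs in randomized polynomial time. It may use advice of polynomial length which depends on the known features of the problem, but not on the data. As is customary, real arithmetic and Gaussian sampling are treated as exact; see \cite{MW} for discretization. Our lower bounds rest on the following conjectures, in the non-uniform form that allows such advice; see \cite{BR} and \cite[Conjecture 2.3]{BB}. In both, $\eta>0$ is an arbitrary constant, and to distinguish means to do so with error probabilities tending to zero.

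\begin{hypothesis}[Bipartite planted clique]\label{h:bpc}
Let $n_1,n_2\to\infty$ be polynomially related and let $k_j\leq n_j^{1/2-\eta}$. No efficient test distinguishes an $n_1\times n_2$ matrix of independent fair bits from one in which a uniformly random $k_1\times k_2$ submatrix has been set to one.
\end{hypothesis}

\begin{hypothesis}[Planted clique]\label{h:pc}
Let $k\leq n^{1/2-\eta}$. No efficient test distinguishes the random graph $G(n,1/2)$ from one in which a uniformly random $k$-clique has been planted.
\end{hypothesis}

\section{Renormed Stepwise Selection}

We begin with an estimator which ignores computation. It compares nested fits, in the spirit of Lepski's method \cite{Lep}. Given tuning parameters $s$ and $L$, call a set $T$ with $|T|\leq s$ \emph{acceptable} if
\begin{equation}\label{e:accept}
N\|\hat\beta^U-\hat\beta^T\|^2\leq L^2|U\setminus T|\qquad\text{for all }U\supset T\text{ with }|U|\leq2s.
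\end{equation}
The \emph{exhaustive estimator} is $\hat\beta^T$ for an acceptable $T$ of least size, and is zero if there is none.

The efficient method selects variables using a larger, Hilbertian norm. Let $\vep^0$ be a centered Gaussian element of $\mcB_d$ with a known nonsingular covariance $C_0$, and put $\mu^2=\E\|\vep^0\|^2$.

\begin{definition}
A working norm of level $\rho$ is an inner product norm $\|\cdot\|_\mcH$ on $\mcB_d$ such that $\|x\|\leq\|x\|_\mcH$ for all $x$, and such that the covariance operator of $\vep^0$ in this inner product has Hilbert--Schmidt norm at most $\rho$.
\end{definition}

We do not bound the trace of the covariance. It may grow with $d$, but it will be estimated and subtracted.

For $\mcB=L^p$ with $2\leq p<\infty$ there is an explicit choice. Let $\sigma(t)^2=\Var\vep^0(t)$ and $\omega=\|\sigma\|$, and let $\nu$ be the probability measure with density $(\sigma/\omega)^p$. Let $(c_k,\phi_k)$, $k\leq d$, be the nonzero eigenvalues and the eigenfunctions of the covariance of $\vep^0/\sigma$ in $L^2(\nu)$. Define
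\begin{equation}\label{e:white}
\|x\|_\mcH^2=\omega^2\sum_{k=1}^d c_k^{2/p-1}\langle x/\sigma,\phi_k\rangle_\nu^2 .
\end{equation}
For the maximum norm on $\mbR^d$ we use the same formula with $p=\infty$ and $\nu$ uniform. This is a fractional version of the pre-whitening in \cite{CGO}: there is none at $p=2$, and it is complete at $p=\infty$.

\begin{theorem}\label{t:norm}
\begin{enumerate}
\item If $\mcB$ has cotype $q$ with constant $c$, there is a working norm of level $K\mu^2\psi_q(d)$, where $K$ depends only on $q$ and $c$, and
\[
\psi_q(d)=\begin{cases}1&q<4,\\(1+\log d)^{3/2}&q=4,\\ d^{1/2-2/q}&q>4.\end{cases}
\]
\item The norm \eqref{e:white} is a working norm of level $\omega^2d^{(1/2-2/p)^+}$, and $\omega\leq2\mu$.
\end{enumerate}
\end{theorem}

Given a working norm, write ${\rm RSS}(T)=\|Y-\bX\hat\beta^T\|_\mcH^2$. For $j\notin T$, let $\Delta(j,T)={\rm RSS}(T)-{\rm RSS}(T\cup\{j\})$. \emph{Renormed stepwise selection} has a tuning parameter $\lambda_*$ and a set $R$ of predictors which are forced into the model. Unless we say otherwise, $R$ is empty.
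\begin{enumerate}
\item Set $T=R$. Let $\lambda$ be the smallest of $\lambda_*,2\lambda_*,4\lambda_*,\dots$ which is at least $\|Y\|_\mcH^2$.
\item Compute $\hat\tau={\rm RSS}(T)/(N-|T|)$. Holding $\hat\tau$ fixed, make the following moves in any order until none is possible:
\begin{itemize}
\item add some $j\notin T$ with $\Delta(j,T)\geq\hat\tau+4\lambda$;
\item delete some $j\in T\setminus R$ with $\Delta(j,T\setminus\{j\})\leq\hat\tau+2\lambda$.
\end{itemize}
\item If $\lambda>\lambda_*$, halve $\lambda$ and return to 2. Otherwise output $T$ and $\hat\beta^T$.
\end{enumerate}
We call one execution of step 2 a stage. If $|T|$ reaches $N$, or a stage takes more than $2N$ moves, we stop and output zero. The procedure is therefore efficient. Forward--backward selection under sparse eigenvalue conditions was analyzed for scalar outcomes in \cite{Zh}; what matters here is the norm and the centering by $\hat\tau$.

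\begin{example}[Orthogonal and nearly orthogonal designs]
This informal example explains the number four. If $\bX^\top\bX=N\Id$, the marginal estimates $N^{-1}\bX^\top Y$ are unbiased, and thresholding their norms works in any space. If instead $N^{-1}\bX^\top\bX=\Id+A$, they have bias $A\beta^\star$. In a Hilbert norm, this bias is small on sparse sets when the small submatrices of $A$ have small operator norm. In the norm of $\ell_p^d$ it need not be. A narrow peak in $\beta_i^\star$ can be cancelled by many small contributions from other coefficients, and then it appears only after adjusting for those predictors. The Euclidean energy of the peak survives. However, with standard white noise, a sum of $d$ squares detects a peak only at height $d^{1/4}$ \cite{IS,KLW}, while the norm of the noise is about $d^{1/p}$. The first height exceeds the second exactly when $p>4$.
\end{example}

\section{Oracle Property}

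\begin{assumption}\label{a:model}
Model \eqref{e:model} holds with a deterministic design and $I_0\leq s$, where $s\geq1$ is known. The errors are i.i.d.\ centered Gaussian with covariance $C$, and $\E\|\vep_n\|^2\leq\mu^2$ for a known $\mu$.
\end{assumption}

\begin{assumption}\label{a:design}
For a fixed, known $\kappa>1$ and $m=\lceil200\kappa^6s\rceil\leq I$, the eigenvalues of $N^{-1}\bX_T^\top\bX_T$ lie in $[1/\kappa,\kappa]$ whenever $|T|\leq m$.
\end{assumption}

This is the sparse Riesz condition of \cite{ZH}. Standard Gaussian designs satisfy it with high probability once $N$ exceeds a constant multiple of $s\log I$, so $I$ may be exponentially large. No irrepresentable condition is imposed. The next assumption is used only for the computational results.

\begin{assumption}\label{a:comp}
The outcomes and coefficients lie in a known subspace $\mcB_d$. A nonsingular covariance $C_0$ on $\mcB_d$ with $C\preceq C_0$ is known, and $\mu^2=\E\|\vep^0\|^2$ for $\vep^0\sim{\mathcal N}(0,C_0)$.
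\end{assumption}

By Jensen's inequality this $\mu$ is valid in Assumption \ref{a:model}. No relation between $d$ and $N$ is required. When $d$ is at most a small multiple of $N$, a suitable $C_0$ can be obtained by holding out $n\geq K(d+s+\log I)$ subjects, with $K$ a large constant. Their matrix of outcome cross-products dominates that of their oracle residuals, which is Wishart. If $C$ is nonsingular, $4/n$ times the former is therefore a valid $C_0$ with high probability. In that case $\mu$ measures the variability of the outcome, including the signal.

We compare estimators by how much they inflate the scalar rates.

\begin{definition}
Consider the statements
\[
{\rm(E)}\quad\|\hat\beta-\beta^\star\|^2\leq\psi\,\frac{\mu^2s\log I}{N},\qquad\quad
{\rm(O)}\quad\hat\beta=\hat\beta_O\ \text{ if }\ b_N^2\geq\psi\,\frac{\mu^2\log I}{N}.
\]
An estimator has price $\psi$ for estimation if {\rm(E)} holds with probability tending to one as $I\to\infty$, uniformly over all instances satisfying the assumptions. It has price $\psi$ for the oracle property if the same is true of {\rm(O)}. It has price $\psi$ if both are true.
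\end{definition}

For real outcomes and $s\leq\sqrt I$, a constant price is the best possible \cite{Wa,RWY}. Equality with $\hat\beta_O$ is a strong form of the functional oracle property of \cite{FR}, which was proved there, under different design conditions, for $b_N^2\gg I_0^2\log(I)/N$.

\begin{theorem}[Every Banach space]\label{t:all}
Under Assumptions \ref{a:model} and \ref{a:design}, the exhaustive estimator with $L^2=16\kappa\mu^2\log I$ has price $145\kappa$.
\end{theorem}

\begin{theorem}[Efficient estimators]\label{t:upper}
Let Assumptions \ref{a:model}--\ref{a:comp} hold. For a working norm of level $\rho$, take $\lambda_*=174\kappa^8\rho\log I$.
\begin{enumerate}
\item Suppose $\mcB$ has cotype $q$ with constant $c$. Renormed stepwise selection, given the norm of Theorem \ref{t:norm}.1 as advice, has price $K\psi_q(d)$, where $K$ depends only on $\kappa,q,c$.
\item If $\mcB=L^p$ with $2\leq p\leq4$, then with the norm \eqref{e:white} it has a price which depends only on $\kappa$.
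\item Suppose $\mcB_d$ is $\mbR^d$ with a weighted $\ell_p$ norm, $4<p<\infty$, or with the maximum norm, $p=\infty$. Suppose also $d\leq I$. There is an efficient estimator, needing no advice, with price
\[
K\min(d,s^2)^{1/2-2/p},
\]
where $K$ depends only on $\kappa$.
\end{enumerate}
\end{theorem}

The failure probabilities in Theorems \ref{t:all} and \ref{t:upper} are $O(I^{-2})$. Part 3 covers step functions in $L^p[0,1]$ and piecewise linear functions in $C[0,1]$. Our next result shows that the losses in Theorem \ref{t:upper} are shared by all efficient methods.

\begin{theorem}[Hardness]\label{t:lower}
Let $q(\mcB)>4$, put $\gamma=1/2-2/q(\mcB)$, and fix $\kappa>1$ and $0<\zeta<\gamma$. Consider instances satisfying Assumptions \ref{a:model}--\ref{a:comp}.
\begin{enumerate}
\item Under Hypothesis \ref{h:bpc}, no efficient estimator has price $d^{\gamma-\zeta}$ for estimation, and none has that price for the oracle property. This holds even for instances with $d=N$, $I=N^2$ and $(1-o(1))C_0\preceq C\preceq C_0$.
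\item Under Hypothesis \ref{h:pc}, no efficient estimator has price $s^{2\gamma-\zeta}$ for estimation. This holds even for instances with $d\leq I$ and $C=C_0$.
\end{enumerate}
In both parts $\mcB_d$ can be the range of any map satisfying \eqref{e:MP}.
\end{theorem}

Combining Theorems \ref{t:upper} and \ref{t:lower} gives our main conclusion.

\begin{corollary}
Suppose Assumptions \ref{a:model}--\ref{a:comp} and Hypothesis \ref{h:bpc} hold. For every separable Banach space, the infimum of those $a\geq0$ for which some efficient estimator has price $O(d^a)$ is
\[
\Big(\frac12-\frac2{q(\mcB)}\Big)^+.
\]
This is true separately for estimation and for the oracle property. In $L^p[0,1]$, an efficient estimator with bounded price exists if and only if $p\leq4$.
\end{corollary}

For curves in the supremum norm, for example, the oracle property is attainable once $b_N$ is of order $\mu\sqrt{\log(I)/N}$. Under Hypothesis \ref{h:bpc}, efficient methods need a worst-case signal which is larger by a factor $d^{1/4+o(1)}$.

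\section{Conclusion and Future Work}

The scalar rates found in \cite{BRS,FR} do not depend on an inner product. Under our assumptions they hold for every norm. Subject to the bipartite planted clique hypothesis, the geometry of the norm decides whether they can be computed, and the dividing line is cotype four.

Several questions remain. Our efficient methods use the bound $C_0$. When $d$ is much larger than $N$ and no such bound is available, the critical cotype might be smaller. For a general space with $q(\mcB)=4$ we obtain only the price $d^{o(1)}$. In the setting of Theorem \ref{t:upper}.3, the exponent of $s$ is settled for estimation, but for the oracle property we only place it between $1/2-2/p$ and $1-4/p$. Lastly, we have not optimized constants or studied the procedures numerically.

\appendix
\section{Proofs}

Except in Section \ref{s:lower}, we replace $\bX$ by $\bX/\sqrt N$ and write $\beta=\sqrt N\beta^\star$, scaling all estimates in the same way. This does not change the selected sets. We write $P_T=\bX_T\bX_T^+$ for the projection onto the columns in $T$. The letter $K$ denotes constants which may change from line to line. Assumption \ref{a:design} implies $N\geq m$ and $\log I\geq1$.

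We will often use that a real matrix obeys the same upper and lower singular value bounds on Hilbert valued vectors as on real ones. This follows by expanding in an orthonormal basis, as in Lemma 4 of \cite{FR}.

\subsection{Proof of Theorem \ref{t:norm}}

\noindent{\bf Part 1.} Write $\vep^0=ug$, where $u:\mbR^d\to\mcB_d$ is invertible and $g$ is standard Gaussian. We use the classical greedy basis of Dvoretzky and Rogers; see \cite{TJ}. Let $e_k$ maximize $\|ue\|$ over Euclidean unit vectors orthogonal to $e_1,\dots,e_{k-1}$, and put $a_k=\|ue_k\|$. The $a_k$ are nonincreasing, and $a_k$ is the norm of $u$ on the span of $e_k,\dots,e_d$.

Since $\E|g_k|\geq1/2$, Jensen's inequality gives $\E\|\sum\pm ue_k\|^2\leq4\E\|\sum g_kue_k\|^2=4\mu^2$. Cotype $q$ then gives $a_k\leq2c\mu k^{-1/q}$.

For $0\leq j\leq\log_2d$, let $h^{(j)}$ be the projection of $h\in\mbR^d$ onto the $e_k$ with $2^j\leq k<2^{j+1}$. Set
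\[
\alpha_j=2c\mu2^{-j/q},\qquad z_j=(2^{j/4}\alpha_j)^{4/3},\qquad Z=\sum_jz_j,\qquad w_j=\alpha_j^2Z/z_j,
\]
and define $\|uh\|_\mcH^2=\sum_jw_j\|h^{(j)}\|_{\ell_2}^2$. Because $\sum\alpha_j^2/w_j=1$, the Cauchy--Schwarz inequality gives
\[
\|uh\|\leq\sum_j\alpha_j\|h^{(j)}\|_{\ell_2}\leq\|uh\|_\mcH .
\]
In this inner product, block $j$ contributes at most $2^j$ eigenvalues equal to $w_j$ to the covariance of $\vep^0$. The squared Hilbert--Schmidt norm is thus at most $\sum2^jw_j^2=Z^3$. Finally,
\[
Z^{3/2}=4c^2\mu^2\Big(\sum_{0\leq j\leq\log_2d}2^{\frac43j(\frac14-\frac1q)}\Big)^{3/2}\leq K\mu^2\psi_q(d).
\]

\noindent{\bf Part 2.} We have $\sigma\leq2\E|\vep^0|$ pointwise, so $\omega\leq2\E\|\vep^0\|\leq2\mu$. Elements of $\mcB_d$ vanish almost everywhere on $\{\sigma=0\}$, and
\begin{equation}\label{e:density}
\|x\|\leq\omega\|x/\sigma\|_{L^p(\nu)},
\end{equation}
with equality when $p<\infty$. Since $\vep^0/\sigma$ has unit variance, $\sum_kc_k\phi_k(t)^2=1$ for $\nu$-almost every $t$, and $\sum c_k=1$.

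For complex $z$ with $0\leq\operatorname{Re}z\leq1$, consider $A_zh=\sum_kc_k^{z/2}h_k\phi_k$. When $\operatorname{Re}z=0$, this is an isometry from $\ell_2^d$ into $L^2(\nu)$. When $\operatorname{Re}z=1$, it is a contraction into $L^\infty(\nu)$, by Cauchy--Schwarz. By Stein's interpolation theorem \cite{St}, $A_{1-2/p}$ is a contraction into $L^p(\nu)$. That is, for $f$ in the span of the $\phi_k$,
\begin{equation}\label{e:stein}
\|f\|_{L^p(\nu)}^2\leq\sum_kc_k^{2/p-1}\langle f,\phi_k\rangle_\nu^2.
\end{equation}
Together with \eqref{e:density}, this shows $\|x\|\leq\|x\|_\mcH$. The covariance of $\vep^0$ in \eqref{e:white} has eigenvalues $\omega^2c_k^{2/p}$. Since $\sum c_k=1$, we have $\sum c_k^{4/p}\leq d^{(1-4/p)^+}$, which gives the level. \qed

\subsection{Theorems \ref{t:all} and \ref{t:upper}: Preliminary}

The first lemma controls the noise in the original norm.

\begin{lemma}\label{l:noise}
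Let Assumptions \ref{a:model} and \ref{a:design} hold and let $L^2=16\kappa\mu^2\log I$. With probability at least $1-5I^{-3}$,
\begin{enumerate}
\item $\|\bX_T^+\vep\|\leq L|T|^{1/2}$ for all $|T|\leq m$;
\item $\|\hat\beta^U-\hat\beta^\mcS\|\leq L|U\setminus\mcS|^{1/2}$ for all $U\supset\mcS$ with $|U|\leq m$;
\item $\|\hat\beta_i^\mcS-\beta_i\|\leq L$ for all $i\in\mcS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be a matrix with $N$ columns, rank at most $h\geq1$, and $\|A\|_{op}^2\leq\kappa$. Each coordinate of $A\vep$ is distributed as $\vep_1$ times the Euclidean norm of the corresponding row. Hence $\E\|A\vep\|^2\leq\kappa h\mu^2$.

Now take $f_i\in\mcB^*$ with $\sum\|f_i\|^2\leq1$. The variables $f_i(\vep_1)$ lie in the Hilbert space $L^2(P)$, so
\[
\Var\sum_if_i((A\vep)_i)=\sum_n\Big\|\sum_iA_{in}f_i(\vep_1)\Big\|_{L^2(P)}^2\leq\kappa\sum_i\Var f_i(\vep_1)\leq\kappa\mu^2 .
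\]
If a centered Gaussian element $\xi$ has variance at most $v^2$ on the dual unit ball, then $P(\|\xi\|>\E\|\xi\|+v\sqrt{2x})\leq e^{-x}$ \cite[Theorem 7.1]{Led}. Taking $x=4h\log I$ and using $1+\sqrt8<4$, we get
\[
P(\|A\vep\|>L\sqrt h)\leq I^{-4h}.
\]
For the first claim, apply this to $A=\bX_T^+$ with $h=|T|$. For the second, use $A=\bX_U^+(P_U-P_\mcS)$ with $h=|U\setminus\mcS|$. For the third, use the rows of $\bX_\mcS^+$ with $h=1$. Each family has at most $I^h$ members for a given $h$, so a union bound finishes the proof.
\end{proof}

In the next two lemmas the outcomes lie in a finite dimensional Hilbert space $\mcH$. The error covariance has Hilbert--Schmidt norm at most $\rho$, and its trace $\tau$ is unknown. For an $N\times N$ matrix $Q$, write $Q[Y]=\sum_{n,n'}Q_{nn'}\langle Y_n,Y_{n'}\rangle_\mcH$. Put $M=\bX\beta$.

\begin{lemma}\label{l:quad}
If $Q$ is positive semidefinite and $x>0$, then with probability at least $1-4e^{-x}$,
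\[
\big|Q[Y]-\tau\tr Q-Q[M]\big|\leq\tfrac12Q[M]+\rho\tr Q+7\rho\|Q\|_{op}\,x.
\]
\end{lemma}

\begin{proof}
We have $Q[Y]=Q[M]+2\langle QM,\vep\rangle+Q[\vep]$. The middle term is Gaussian with variance at most $4\rho\|Q\|_{op}Q[M]$. Except with probability $2e^{-x}$, its absolute value is at most
\[
(8\rho\|Q\|_{op}Q[M]x)^{1/2}\leq\tfrac12Q[M]+4\rho\|Q\|_{op}x.
\]
The last term is a weighted sum of independent $\chi_1^2$ variables with mean $\tau\tr Q$. The weights $a$ are products of eigenvalues of $Q$ and $C$, so $\|a\|_{\ell_2}^2\leq\rho^2\|Q\|_{op}\tr Q$ and $\|a\|_{\ell_\infty}\leq\rho\|Q\|_{op}$. By \cite[Lemma 1]{LM}, except with probability $2e^{-x}$, it differs from its mean by at most
\[
2\|a\|_{\ell_2}\sqrt x+2\|a\|_{\ell_\infty}x\leq\rho\tr Q+3\rho\|Q\|_{op}x. \qedhere
\]
\end{proof}

For a set $T$, write
\[
k=|\mcS\setminus T|,\qquad l=|T\setminus\mcS|,\qquad D=\sum_{i\in\mcS\setminus T}\|\beta_i\|_\mcH^2 .
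\]

\begin{lemma}\label{l:step}
Let Assumption \ref{a:design} hold, let $I_0\leq s$, and let $\lambda_*=174\kappa^8\rho\log I$. With probability at least $1-40I^{-3}$, simultaneously for all $R\subset\mcS$, stepwise selection outputs a set $T\supset R$ with
\[
l\leq31\kappa^6k\qquad\text{and}\qquad D\leq21\kappa^3\lambda_*k.
\]
\end{lemma}

\begin{proof}
{\bf Step 1: The good event.} For $j\notin T$, let $u_{j,T}$ be the unit vector along the residual of column $j$ after regression on $T$. Then $\Delta(j,T)=\|u_{j,T}^\top Y\|_\mcH^2$. For each $T$ with $|T\cup\mcS|\leq m$, define
\[
Q_1=\sum_{i\in\mcS\setminus T}u_{i,T}u_{i,T}^\top,\qquad
Q_2=\sum_{j\in T\setminus\mcS}u_{j,T\setminus\{j\}}u_{j,T\setminus\{j\}}^\top,
\]
\[
Q_3=P_{T\cup\mcS}-P_T,\qquad Q_4=P_{T\cup\mcS}-P_\mcS,\qquad Q_5=\Id-P_T .
\]
Their traces are $k,l,k,l$ and $N-|T|$.

Let $\Gamma$ be the Gram matrix of the columns of $(\Id-P_T)\bX_{\mcS\setminus T}$. It is a Schur complement of $\bX_{T\cup\mcS}^\top\bX_{T\cup\mcS}$, so its spectrum lies in $[1/\kappa,\kappa]$. Also $u_{i,T}^\top M=(\Gamma\beta_{\mcS\setminus T})_i/\Gamma_{ii}^{1/2}$. Hence
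\[
\|Q_1\|_{op}\leq\kappa^2,\qquad Q_1[M]\geq\kappa^{-3}D,\qquad D/\kappa\leq Q_3[M]=Q_5[M]\leq\kappa D.
\]
The vectors $u_{j,T\setminus\{j\}}$ are the normalized rows of $\bX_T^+$. The Gram matrix of those rows is $(\bX_T^\top\bX_T)^{-1}$, which also has spectrum in $[1/\kappa,\kappa]$. For $j\in T\setminus\mcS$ we have $(\bX_T^+M)_j=(\bX_T^+\bX_{\mcS\setminus T}\beta_{\mcS\setminus T})_j$. Hence
\[
\|Q_2\|_{op}\leq\kappa^2,\qquad Q_2[M]\leq\kappa^3D.
\]
Lastly, $Q_4[M]=0$.

Apply Lemma \ref{l:quad} to these five matrices with $x=4\max(k+l,1)\log I$. At most $I^h$ sets have $k+l=h$. Put $v=29\kappa^2\rho\log I$. With probability at least $1-40I^{-3}$, for all these $T$,
\begin{align}
\big|Q_a[Y]-\tau\tr Q_a-Q_a[M]\big|&\leq\tfrac12Q_a[M]+v(k+l),\qquad a=1,\dots,4,\label{e:q14}\\
\big|Q_5[Y]-\tau(N-|T|)\big|&\leq\tfrac32\kappa D+\rho(N-|T|)+v\max(k+l,1).\label{e:q5}
\end{align}
We work on this event, which does not involve $R$. At every stage, $v\leq\lambda/(6\kappa^6)$.

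We will show by induction that each stage starts from a set with
\begin{equation}\label{e:inv}
l\leq31\kappa^6s,\qquad D\leq42\kappa^3\lambda s.
\end{equation}
At the first stage $l=0$. By \eqref{e:q14} for $Q_3$, we also have $D\leq2\kappa(\|Y\|_\mcH^2+vs)\leq3\kappa\lambda s$.

{\bf Step 2: The trace is estimated well.} Under \eqref{e:inv}, both $|T|$ and $k+l$ are at most $32\kappa^6s$, so $N-|T|\geq168\kappa^6s$. By \eqref{e:q5},
\[
|\hat\tau-\tau|\leq\rho+\frac{63\kappa^4\lambda s+32\kappa^6sv}{168\kappa^6s}\leq\frac\lambda{174}+\frac{69\lambda}{168}\leq\frac\lambda2 .
\]

{\bf Step 3: The stage stays sparse and ends.} Define
\[
F(T)=(\tau+3\lambda)(|T|-I_0)+{\rm RSS}(T)-{\rm RSS}(\mcS).
\]
By Step 2, every move lowers $F$ by at least $\lambda/2$. We can write
\[
F(T)=3\lambda(l-k)+(Q_3[Y]-\tau k)-(Q_4[Y]-\tau l).
\]
So whenever $|T\cup\mcS|\leq m$, \eqref{e:q14} gives
\[
2\lambda l-4\lambda k\leq F(T)\leq\tfrac32\kappa D+4\lambda l.
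\]
By \eqref{e:inv}, the stage starts with $F\leq187\kappa^6\lambda s$. Any set visited with $|T\cup\mcS|\leq m$ therefore has $l\leq96\kappa^6s$, and so $|T\cup\mcS|\leq97\kappa^6s\leq m-1$. The next set visited is then also within range. Since $F\geq-4\lambda s$, the stage ends after at most $382\kappa^6s\leq2N$ moves.

{\bf Step 4: The end of the stage.} No addition is possible, so $Q_1[Y]\leq k(\tau+\frac92\lambda)$. By \eqref{e:q14}, $\frac12\kappa^{-3}D\leq\frac92\lambda k+v(k+l)$, which gives
\begin{equation}\label{e:add}
D\leq10\kappa^3\lambda k+\frac{\lambda l}{3\kappa^3}.
\end{equation}
No deletion is possible, and $T\setminus\mcS$ is disjoint from $R$, so $Q_2[Y]\geq l(\tau+\frac32\lambda)$. By \eqref{e:q14}, $\frac32\lambda l\leq\frac32\kappa^3D+v(k+l)$. Using \eqref{e:add},
\[
\lambda l\leq\tfrac32\kappa^3D+\tfrac12\lambda k\leq15\kappa^6\lambda k+\tfrac12\lambda l+\tfrac12\lambda k.
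\]
Thus $l\leq31\kappa^6k$, and \eqref{e:add} gives $D\leq21\kappa^3\lambda k$. These bounds imply \eqref{e:inv} after $\lambda$ is halved. At the last stage they are the claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:all}}

Work on the event of Lemma \ref{l:noise}. Then $\mcS$ is acceptable, so the selected set $T$ has $|T|\leq I_0$, that is, $l\leq k$. Apply \eqref{e:accept} to both $T$ and $\mcS$ with $U=T\cup\mcS$. This gives
\[
\|\hat\beta^T-\hat\beta^\mcS\|\leq L\sqrt k+L\sqrt l\leq2L\sqrt k.
\]
Hence $\|\hat\beta^T-\beta\|\leq3L\sqrt s$. Since $9L^2=144\kappa\mu^2\log I$, this proves (E).

Under the signal condition in (O), $\|\beta_i\|>3L$, and so $\|\hat\beta_i^\mcS\|>2L$, for every $i\in\mcS$. If $k\geq1$, the coordinates in $\mcS\setminus T$ alone would violate the last display. Therefore $k=l=0$. \qed

\subsection{Proof of Theorem \ref{t:upper}}

\noindent{\bf Parts 1 and 2.} Take any working norm of level $\rho$. Since $0\preceq C\preceq C_0$, the Hilbert--Schmidt norm of $C$ is also at most $\rho$. Work on the events of Lemmas \ref{l:noise} and \ref{l:step}.

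If $\|\beta_i\|^2>21\kappa^3\lambda_*$ for all $i\in\mcS$, then $\|\beta_i\|\leq\|\beta_i\|_\mcH$ and Lemma \ref{l:step} force $k=0$. Then $l=0$ as well, and $T=\mcS$.

In general, for $j\in T$ we have
\begin{equation}\label{e:decomp}
\hat\beta^T_j=\beta_j+\xi_j+B_j,\qquad\xi=\bX_T^+\vep,\qquad B=\bX_T^+\bX_{\mcS\setminus T}\beta_{\mcS\setminus T}.
\end{equation}
We bound the bias in the working norm and the noise in the original norm. This gives $\|B\|^2\leq\|B\|_\mcH^2\leq\kappa^2D$ and $\|\xi\|^2\leq32\kappa^6L^2s$. The omitted coordinates contribute at most $D$. So
\[
\|\hat\beta^T-\beta\|^2\leq K(\rho+\mu^2)s\log I.
\]
The price is therefore at most $K(1+\rho/\mu^2)$, with $K$ depending only on $\kappa$, and the failure probability is at most $45I^{-3}$. Theorem \ref{t:norm} now gives parts 1 and 2. It also gives part 3 when $d\leq s^2$.

\medskip
\noindent{\bf Part 3 when $d>s^2$.} Divide all functions pointwise by $\sigma$, keep the same symbols, and write $\|\cdot\|_p$ for the $L^p(\nu)$ norm. By \eqref{e:density}, returning to the original norm costs a factor of at most $2\mu$.

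{\bf Step 1: A truncated norm.} Redefine
\[
\|x\|_\mcH^2=\sum_a\max(c_a,s^{-2})^{2/p-1}\langle x,\phi_a\rangle_\nu^2 .
\]
In this inner product, the squared Hilbert--Schmidt norm of the error covariance is at most
\[
\sum_ac_a^2\max(c_a,s^{-2})^{4/p-2}\leq\sum_ac_a\max(c_a,s^{-2})^{4/p-1}\leq s^{2-8/p}.
\]
We therefore set $\rho=s^{1-4/p}$.

Let $\Pi$ project onto the $\phi_a$ with $c_a\geq s^{-2}$, and let $\Pi^\perp=\Id-\Pi$. By \eqref{e:stein}, $\|\Pi x\|_p\leq\|x\|_\mcH$. By definition, $s^{1-2/p}\|\Pi^\perp x\|_2\leq\|x\|_\mcH$. For any $y$,
\[
\|y\|_p\leq\big(s^{1-2/p}\|y\|_2\big)^{2/p}\big(s^{-2/p}\|y\|_\infty\big)^{1-2/p}\leq s^{1-2/p}\|y\|_2+s^{-2/p}\|y\|_\infty.
\]
Consequently, if $|y|\leq|\Pi^\perp x|$ pointwise, then
\begin{equation}\label{e:split}
\|\Pi x+y\|_p\leq2\|x\|_\mcH+s^{-2/p}\|y\|_\infty .
\end{equation}

{\bf Step 2: A pointwise pilot.} The elements $\Pi\vep^0$ and $\Pi^\perp\vep^0$ are independent, and their sum has unit variance at each point. So each coordinate of $\Pi^\perp\vep_n$ has variance at most one. Apply the argument of parts 1 and 2 to each of the $d\leq I$ scalar regressions $(\Pi^\perp Y)(t)$, with $\rho=\mu=1$. With probability $1-O(I^{-2})$, this gives functions $z_j$ such that
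\[
\max_j\|z_j-\Pi^\perp\beta_j\|_\infty\leq r,\qquad
\max_{|T|\leq32\kappa^6s}\ \max_{j\in T}\|\Pi^\perp(\bX_T^+\vep)_j\|_\infty\leq r,
\]
where $r=K\sqrt{s\log I}$. The second bound is Lemma \ref{l:noise} applied to each coordinate. Note that $s^{-4/p}r^2\leq K\rho\log I$.

Let $R=\{j:\|z_j\|_\infty>r\}$. Then $R\subset\mcS$, and $\|\Pi^\perp\beta_i\|_\infty\leq2r$ for all $i\notin R$.

{\bf Step 3: Selection.} Run stepwise selection in the truncated norm with $R$ forced in. Lemma \ref{l:step} applies, because it is uniform in $R$. Using \eqref{e:split} with $x=\beta_i$ and $y=\Pi^\perp\beta_i$,
\begin{equation}\label{e:miss}
\sum_{i\in\mcS\setminus T}\|\beta_i\|_p^2\leq8D+8ks^{-4/p}r^2\leq Kk\rho\log I.
\end{equation}
Under the signal condition in (O), with $\psi$ a large enough multiple of $\rho$, this forces $k=0$ and hence $T=\mcS$.

{\bf Step 4: Estimation.} For $j\in T$, clip $\Pi^\perp\hat\beta_j^T$ pointwise to $[z_j-2r,z_j+2r]$ and add back $\Pi\hat\beta_j^T$. Call the result $\hat\beta_j$, and set $\hat\beta_j=0$ off $T$. In the notation of \eqref{e:decomp}, the function $\Pi^\perp(\beta_j+\xi_j)$ lies within the clipping range. Therefore
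\[
\hat\beta_j=\beta_j+\xi_j+\Pi B_j+y_j,\qquad|y_j|\leq\min(|\Pi^\perp B_j|,4r)\ \text{ pointwise}.
\]
If $T=\mcS$, then $B=0$ and $\hat\beta=\hat\beta_O$, which proves (O). In general, \eqref{e:split} gives
\[
\sum_{j\in T}\|\Pi B_j+y_j\|_p^2\leq8\kappa^2D+32|T|s^{-4/p}r^2\leq Ks\rho\log I.
\]
Return to the original norm, and bound $\xi$ in that norm by Lemma \ref{l:noise}. Together with \eqref{e:miss}, this proves (E) with $\psi=K\rho$. \qed

\subsection{Theorem \ref{t:lower}: Preliminary}

Put $q=q(\mcB)$. Since $q>4$, the space is infinite dimensional. Let $d=n$, identify $\mcB_d$ with $\mbR^d$ through \eqref{e:MP}, and take $C_0=\Id$. Then
\begin{equation}\label{e:mu}
\|x\|\geq\|x\|_{\ell_\infty},\qquad\mu^2\leq Kn^{2/q}\log n.
\end{equation}
These objects depend only on $n$, so any advice used by an estimator is also valid advice for a test.

The next lemma is a version of the device in \cite{MW}. Set $\theta=1/\log n$.

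\begin{lemma}\label{l:gauss}
There is an efficient randomized map which sends the bit $1$ to an ${\mathcal N}(\theta,1)$ variable, and sends a fair bit to a variable within total variation $\exp(-c\log^2n)$ of ${\mathcal N}(0,1)$, for some $c>0$ and all large $n$.
\end{lemma}

\begin{proof}
Let $\varphi_\theta$ be the ${\mathcal N}(\theta,1)$ density. On input $1$, sample from $\varphi_\theta$. On input $0$, sample from the density proportional to $(2\varphi_0-\varphi_\theta)^+$, by rejection from $\varphi_0$. The function $2\varphi_0-\varphi_\theta$ integrates to one, and its average with $\varphi_\theta$ is $\varphi_0$. Its negative part has mass at most $P({\mathcal N}(\theta,1)>\theta^{-1}\log2)$. This mass bounds the total variation error.
\end{proof}

Apply this map entrywise to a bit matrix of polynomial size. Up to total variation $o(1)$, we obtain a matrix $Z$ with independent Gaussian entries of unit variance. Its mean is zero under the null. Under the alternative, its mean is $\theta$ on the planted submatrix and zero elsewhere. We ignore these $o(1)$ errors below.

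Each reduction will turn $Z$ into a regression instance with $\beta^\star=0$ under the null. Write $\|\beta\|_{2,\infty}^2=\sum_i\|\beta_i\|_{\ell_\infty}^2$ and $e^2=\psi\mu^2s\log(I)/N$. We use two tests.
\begin{itemize}
\item Suppose $\|\beta^\star\|_{2,\infty}>2e$ under the alternative. If $\hat\beta$ has price $\psi$ for estimation, then by \eqref{e:mu} the test $\|\hat\beta\|_{2,\infty}>e$ has vanishing errors.
\item Suppose that, under the alternative, $\mcS$ is nonempty and the signal condition in (O) holds. If $\hat\beta$ has price $\psi$ for the oracle property, the test $\hat\beta\neq0$ has vanishing errors.
\end{itemize}

\subsection{Theorem \ref{t:lower}: Proof}\label{s:lower}

Here $\bX$ and $\beta^\star$ have their original scaling. Both constructions let many small correlations accumulate in one regression coefficient, an effect familiar from lower bounds for confidence intervals \cite{CG}. In part 1 this must happen for every true predictor at once.

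\medskip
\noindent{\bf Proof of Theorem \ref{t:lower}.1.} Fix $0<\eta<\zeta/6$, so that $\eta<1/12$. Set
\[
N=d=n,\qquad I=n^2,\qquad k=\lfloor n^{1/2-\eta}\rfloor,\qquad s=\lfloor n^{1-2\eta}\rfloor .
\]
Let $Z$ be $d\times I$, with planted submatrix $J\times\mcS$ of size $k\times s$. Hypothesis \ref{h:bpc} covers these sizes.

{\bf Step 1: A flat matrix whose cube has a large diagonal.} Let
\[
H_0=\frac12\begin{pmatrix}-1&-1&-1&-1\\1&-1&-1&1\\1&1&-1&-1\\1&-1&1&-1\end{pmatrix}.
\]
This matrix is orthogonal and $H_0+H_0^\top=-\Id$. Hence $H_0^2+H_0+\Id=0$ and $H_0^3=\Id$. Let $r$ be the largest power of four not exceeding $n^{1/2-2\eta}$, and let $H$ be the $r\times r$ tensor power of $H_0$. Then $H$ is orthogonal, $H^3=\Id$, and its entries are $\pm r^{-1/2}$. The symmetric matrix $W=H+H^\top$ therefore satisfies
\begin{equation}\label{e:W}
\|W\|_{op}\leq2,\qquad\tfrac12\sqrt r\,W_{ab}\in\{-1,0,1\},\qquad W^3=3W+2\Id .
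\end{equation}

{\bf Step 2: The reduction.} Draw independent uniform labels $h(t),g(j)\in\{1,\dots,r\}$ for $t\leq d$ and $j\leq I$. Put $\Omega_{tj}=\frac12\sqrt r\,W_{h(t)g(j)}$. Let $\tilde Z_{tj}=\Omega_{tj}Z_{tj}$ if $\Omega_{tj}\neq0$, and otherwise let $\tilde Z_{tj}$ be a fresh standard Gaussian.

Draw independent standard Gaussian matrices $Y$ and $G$, of sizes $N\times d$ and $N\times I$. The rows of $Y$ are the outcomes. With probability $1-o(1)$ we have $\|Y\|_{op}\leq3\sqrt n$ \cite{Ve}, and we then define the design by
\[
\bX=\frac1{3\sqrt n}Y\tilde Z+\Big(\Id-\frac{YY^\top}{9n}\Big)^{1/2}G .
\]

Let $E_J$ be the $d\times r$ matrix with a one at $(t,h(t))$ for each $t\in J$, and zeros elsewhere. Define the $I\times r$ matrix $E_\mcS$ from $g$ and $\mcS$ in the same way. Put
\[
\Theta=aE_JWE_\mcS^\top,\qquad a=\frac{\theta\sqrt r}{6\sqrt n},
\]
under the alternative, and $\Theta=0$ under the null. Given $Y$, the labels, and the planted sets, the matrix $\bX$ has mean $Y\Theta$. Its columns are independent and Gaussian, with covariance $YY^\top/(9n)+\Id-YY^\top/(9n)=\Id$. So, up to total variation $o(1)$,
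\[
\bX=Y\Theta+G',
\]
where $G'$ is standard Gaussian and independent of $Y$.

{\bf Step 3: This is a valid instance.} Condition on $\Theta$. The rows of $(\bX,Y)$ are i.i.d.\ and jointly Gaussian. By the formula for Gaussian conditioning, model \eqref{e:model} holds given $\bX$, with
\[
\beta^\star=\Theta^\top(\Id+\Theta\Theta^\top)^{-1},\qquad C=(\Id+\Theta\Theta^\top)^{-1}\preceq C_0 .
\]
Here $\beta^\star_j$ is the $j$th row of the first matrix. It vanishes for $j\notin\mcS$, and for all $j$ under the null.

Consider the alternative, and define the diagonal matrices $D_J=(r/k)E_J^\top E_J$ and $D_\mcS=(r/s)E_\mcS^\top E_\mcS$. Both $k/r$ and $s/r$ grow polynomially in $n$. By Chernoff's bound, with probability $1-o(1)$ both matrices equal $\Id+o(1)$ in operator norm. Put
\[
\delta^2=\frac{a^2ks}{r^2}\asymp\theta^2n^{-\eta}.
\]
Then $\|\Theta\|_{op}\leq(2+o(1))\delta\to0$, so $C\succeq(1-o(1))C_0$ and $\|Y\Theta\|_{op}=o(\sqrt N)$.

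Since $m\log I=o(N)$, with probability $1-o(1)$ all $m$-column submatrices of $G'/\sqrt N$ have singular values $1+o(1)$, uniformly \cite{Ve}. Assumption \ref{a:design} therefore holds with probability $1-o(1)$ under both the null and the alternative.

{\bf Step 4: Every true coefficient has a peak.} Expanding the inverse as a Neumann series gives
\[
\beta^\star=aE_\mcS\Phi E_J^\top,\qquad\Phi=W(\Id+\delta^2D_JWD_\mcS W)^{-1}.
\]
By \eqref{e:W}, with errors measured in operator norm,
\[
\Phi=W-\delta^2W^3+o(\delta^2)=(1-3\delta^2)W-2\delta^2\Id+o(\delta^2).
\]
The entries of $W$ are $O(n^{-1/4+\eta})$, which is $o(\delta^2)$ because $\eta<1/8$. So for large $n$ every diagonal entry of $\Phi$ has absolute value at least $\delta^2$.

Let $j\in\mcS$. Since $D_J=\Id+o(1)$, some $t\in J$ has $h(t)=g(j)$. For this $t$ we get $|\beta_j^\star(t)|=a|\Phi_{g(j)g(j)}|\geq a\delta^2$. By \eqref{e:mu}, for large $n$,
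\[
\frac{N\min_{j\in\mcS}\|\beta_j^\star\|_{\ell_\infty}^2}{\mu^2\log I}
\geq\frac{na^2\delta^4}{Kn^{2/q}\log^2n}
\geq\frac{n^{1/2-2/q-4\eta}}{K\log^8n}
\geq5d^{\gamma-\zeta}.
\]
With $\psi=d^{\gamma-\zeta}$, the signal condition in (O) holds. Since $|\mcS|=s$, we also have $\|\beta^\star\|_{2,\infty}>2e$. An efficient estimator with this price for either task, applied conditionally on $\bX$ and $\Theta$, would give a test contradicting Hypothesis \ref{h:bpc}. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{t:lower}.2.} Fix $0<\eta<\zeta/2$ and put $k=\lfloor n^{1/2-\eta}\rfloor$. Take a graph on $2n$ vertices which may contain a planted clique of size $3k$. Form $Z$ from the $n\times n$ block of edges between the two halves of the vertex set. Under the alternative, with probability $1-o(1)$, the planted submatrix $J\times J'$ has $k\leq|J|,|J'|\leq2k$.

Set $d=n$, $N=I=n+k$ and $s=3k$. Draw a $k\times n$ matrix $V$ of independent signs, and independent uniform labels $h(t)\in\{1,\dots,k\}$. With $a=\theta/\sqrt k$, define
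\[
\bX=\sqrt N\begin{pmatrix}\Id_k&-aV\\0&\Id_n\end{pmatrix}.
\]
By the subgaussian operator norm bound \cite{Ve} and a union bound, with probability $1-o(1)$ every $m$-column submatrix of $V$ has norm $O(\sqrt{k\log n})$. Since $a\sqrt{k\log n}\to0$, Assumption \ref{a:design} holds.

Let $Y_1,\dots,Y_k$ be fresh standard Gaussian vectors, and let $Y_{k+j}(t)=V_{h(t)j}Z_{tj}$. Under the null, this is model \eqref{e:model} with $\beta^\star=0$ and $C=\Id$. Under the alternative, it is the model with $C=\Id$ and
\[
\beta_{k+j}^\star(t)=\frac\theta{\sqrt N}V_{h(t)j}1\{t\in J,\ j\in J'\},\qquad
\beta_i^\star=a\sum_jV_{ij}\beta^\star_{k+j}\quad(i\leq k).
\]
Indeed, the second formula makes the means of the first $k$ outcomes vanish. At most $s$ coefficients are nonzero.

For $t\in J$ we have $\sqrt N\beta^\star_{h(t)}(t)=a\theta|J'|\geq\theta^2\sqrt k$. With probability $1-o(1)$, the set $h(J)$ has at least $k/2$ elements. So, for large $n$,
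\[
\frac{N\|\beta^\star\|_{2,\infty}^2}{\mu^2s\log I}\geq\frac{\theta^4k}{Kn^{2/q}\log^2n}\geq\frac{n^{\gamma-\eta}}{K\log^6n}\geq5s^{2\gamma-\zeta},
\]
where the last step uses $s\leq\sqrt n$ and $\eta<\zeta/2$. Thus $\|\beta^\star\|_{2,\infty}>2e$ for $\psi=s^{2\gamma-\zeta}$. An efficient estimator with this price would contradict Hypothesis \ref{h:pc}. \qed

\end{document}
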